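# THE PRICE OF HIDING THE TARGET IN FEDERATED ACTIVE MULTI-TASK REPRESENTATION LEARNING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An active multi-task learner asks for more samples from the sources that matter most to its target. These requests tell the sources what the target is, even when no raw data are exchanged. We determine how much of the benefit of active sampling survives when the requests must be $\lambda$-differentially private with respect to the whole target task. Consider $M$ linear tasks in dimension $d$ that share a rank-$k$ representation. In the worst case, the leading term of the source sample complexity for excess risk $\epsilon$ is, up to absolute constants,

$$\frac{\sigma^2d}{\epsilon}\Big(1+\min\Big\{k,\ \frac{L}{e^{2\lambda/k}-1}\Big\}\Big),\qquad L=\min\{k,\log(eM/k)\},$$

where $\sigma^2$ is the noise variance. A polynomial-time federated algorithm attains this bound, and no adaptive protocol improves on it. For every family of sources, the factor in parentheses cannot be replaced by anything of smaller order than $1+k/(1+\lambda)$. If the sources cannot pool their observations, the factor instead decays exponentially in $\lambda$.

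## 1 INTRODUCTION

Multi-task representation learning uses related source tasks to learn features for a target task that has little data (Du et al., 2021; Tripuraneni et al., 2021). Active methods reduce its cost by sampling each source according to its relevance to the target (Chen et al., 2022; Wang et al., 2023). Our starting point is A-LRRL (Anonymous, n.d.), a federated method of this kind in which raw data stay with their owners.

In A-LRRL, the target influences the sources through one channel: source $m$ is asked for a public multiple of $\hat\nu(m)^2$ samples. Here

$$\hat\nu(m)=\widehat w_m^\top(\widehat W\widehat W^\top)^{-1}\widehat w_{M+1}$$

is the estimated relevance. The counts are therefore squared linear measurements of the target's estimated head $\widehat w_{M+1}$. For generic $\widehat W$ and $M\ge2k-1$, the unrounded counts determine that head up to sign (Balan et al., 2006). Encrypting the messages does not close this channel, because a hospital knows how many cases it was asked to label.

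We ask how much a learner must reveal about its target in order to sample actively. The two extremes correspond to classical results in optimal design. A design tailored to the target has variance $1$ in suitable units (Elfving, 1952). The best design that ignores the target has worst-case variance $k$ (Kiefer & Wolfowitz, 1960). We find the curve between them.

**Our Contributions.** Call $\epsilon N/(\sigma^2d)$ the *price* of a protocol that uses $N$ source samples. The upper bounds below omit a warm-up cost that does not depend on $\epsilon$.

**(i) A target-hiding algorithm.** We mix a few relevant sources with randomly chosen decoys. The algorithm knows neither the heads nor the relevance vector in advance. Its price is $O(\Psi)$, where

$$\Psi=\Psi(k,M,\lambda):=1+\min\Big\{k,\ \frac{L}{e^{2\lambda/k}-1}\Big\},\qquad \Psi(k,M,0):=1+k.\tag{1}$$

**(ii) Matching lower bounds.** Every family of sources has price $\Omega(1+k/(1+\lambda))$. Saving a factor $G$ over target-blind sampling thus always requires leakage of order $G$, rather than $\log G$. For all $k,M,\lambda$, some well-conditioned family has price $\Omega(\Psi)$.

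**(iii) The effect of collusion.** If the target need only be hidden from each source separately, the price is $O(1+\min\{k,Me^{-\lambda}\})$. This is optimal in the worst case when $M$ is polynomial in $k$.

## 2 NOTATIONS AND PROBLEM FORMULATION

**Notations.** We write $[n]=\{1,\dots,n\}$. The symbols $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ denote the Euclidean or spectral, Frobenius and nuclear norms. The $k$-th singular value is $\sigma_k(\cdot)$, and $|\nu|$ is taken entrywise. Logarithms are natural unless marked otherwise. The letters $c,C$ denote positive absolute constants that may change between lines. Throughout, $\ell=\log(eM/k)\ge1$ and $L=\min\{k,\ell\}$.

**Problem Formulation.** The source heads form a rank-$k$ matrix $W=[w_1,\dots,w_M]\in\mathbb R^{k\times M}$. The target head is $w=w_{M+1}$. Task $m$ has parameter $\theta_m=Bw_m$, and $\Theta=BW$.

The representation $B$ belongs to the set $\mathcal B$ of $d\times k$ matrices with singular values in $[1/2,2]$. Orthonormalizing $B$ gives the usual parametrization and leaves all linear relations among the tasks unchanged.

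**Assumption 2.1** (Gaussian design and noise). Samples are independent. Those of task $m$ satisfy $y=x^\top\theta_m+z$, with independent $x\sim\mathcal N(0,I_d)$ and $z\sim\mathcal N(0,\sigma^2)$, where $\sigma>0$.

**Assumption 2.2** (Relevance). The target head lies in $K(W):=\{W\nu:\|\nu\|_1\le1\}$.

The second assumption fixes the scale of the target. The excess risk of an estimate is $\mathrm{ER}(\widehat\theta)=\|\widehat\theta-\theta_{M+1}\|^2$.

A *protocol* holds $n_{M+1}$ target samples and requests at most $N$ fresh source samples. It may choose each source using all earlier data and its own randomness. It is *$\epsilon$-accurate on $W$* if $\mathbb P(\mathrm{ER}\le\epsilon)\ge0.9$ for all $B\in\mathcal B$ and $w\in K(W)$.

The *view* of a source is the list of samples requested from it. The *joint view* consists of all $M$ lists.

**Definition 2.3.** A protocol is *$\lambda$-hiding* if, for all $B\in\mathcal B$, all $w,w'\in K(W)$ and all events $E$,

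$$\mathbb P_{B,w}(\text{joint view}\in E)\le e^\lambda\,\mathbb P_{B,w'}(\text{joint view}\in E).$$

It is *individually $\lambda$-hiding* if this holds for the view of each single source.

A *design* is a vector $p\in\mathbb R_+^M$ with $\|p\|_1\le1$. For any $p\in\mathbb R_+^M$, put $A(p)=\sum_mp_mw_mw_m^\top$ and

$$V(p,w):=\sup_u\{2u^\top w-u^\top A(p)u\}=\min\Big\{\sum_m\frac{\nu_m^2}{p_m}:W\nu=w\Big\}.\tag{2}$$

Here $0/0=0$. The variance $V(p,w)$ equals $w^\top A(p)^\dagger w$ on the range of $A(p)$ and is infinite elsewhere.

## 3 RELATED WORK

**Active representation learning** was introduced by Chen et al. (2022). Wang et al. (2023) replaced their $\ell_2$ relevance by an $\ell_1$ relevance. In our normalization they obtain the leading term $\widetilde O(\sigma^2k(d+M)/\epsilon)$, with at least $d$ samples from every source. A-LRRL combines relevance sampling with alternating gradient descent and minimization. Chen et al. (2023) treat target-aware and target-agnostic sampling as separate settings, and Wang et al. (2026) screen sources without reference to a target. These works do not constrain what an allocation reveals.

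**Learner privacy** is the closest earlier question. Tsitsiklis et al. (2018), Xu (2019) and Xu et al. (2019; 2021) bound the number of queries needed to conceal the outcome of a binary search or a convex minimization from an eavesdropper. Their secret is a point that the learner must locate through its queries. Ours is the task that the learner wants to solve, as in private information retrieval (Chor et al., 1995), where Toledo et al. (2016) study dummy requests. Our sources are linearly related and can substitute for one another, which is what determines the price.

Definition 2.3 is local differential privacy (Kasiviswanathan et al., 2011) with the target task as the datum. The rate $k/\lambda$ also occurs in locally private mean estimation (Duchi & Rogers, 2019), where the aim is to reconstruct the data.

**Convex geometry** supplies several of our tools. We use Maurey's sampling argument (Pisier, 1981), and our allocation for large $\lambda$ follows the entropy estimates for convex hulls of Carl (1985) and Carl & Pajor (1988). Entropy bounds cover a body by translates of one ellipsoid. Our problem allows centered ellipsoids of many shapes, so its lower bounds need different arguments. One construction uses random polytopes in the manner of Gluskin (1981).

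## 4 PROPOSED ALGORITHM: TARGET-HIDING LOW-RANK REPRESENTATION LEARNING

Algorithm 1 first estimates the source heads coarsely, without using the target. It then makes one randomized request that depends on the target. It needs only bounds $b\ge\max_m\|\theta_m\|$ and $0<\gamma\le\sigma_k(\Theta)/\sqrt M$. Set

$$\zeta=\min\{\sigma,\gamma/10\},\qquad n_0=\Big\lceil C\,\frac{\sigma^2+b^2}{\zeta^2}\Big(\frac{b^2}{\gamma^2}\Big(k+\frac dM\Big)+\log M\Big)\Big\rceil .\tag{3}$$

---

**Algorithm 1**: Target-Hiding LRRL

1. Each source draws $n_0$ samples $(X_m,Y_m)$ and uploads $X_m^\top Y_m/n_0$. The server broadcasts the top $k$ left singular vectors $\widetilde B$ of the resulting $d\times M$ matrix.
2. Each task $m\in[M+1]$ uses $n_0$ new samples to compute $\widehat w_m=\widetilde B^\top X_m^\top Y_m/n_0$. Let $\widehat W=[\widehat w_1,\dots,\widehat w_M]$.
3. Let $h$ be the Euclidean projection of $\widehat w_{M+1}$ onto $K(\widehat W)$. Run Algorithm 2 on $(\widehat W,h,\lambda)$ to obtain $p$. If $\widehat W$ has rank below $k$, take $p=0$.
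4. Put $\pi_m=(p_m+1/M)/2$ and $N_1=C\Psi\sigma^2d/\epsilon$. Source $m$ draws $n_m=\lceil N_1\pi_m\rceil$ new samples and uploads
$$\widehat\theta_m=\widetilde B\widehat w_m+X_m^\top(Y_m-X_m\widetilde B\widehat w_m)/n_m .$$
5. The server computes $\widehat B=\big(\sum_m\pi_m\widehat\theta_m\widehat w_m^\top\big)\big(\sum_m\pi_m\widehat w_m\widehat w_m^\top\big)^\dagger$ and does not broadcast it.
6. Fit the target by least squares in the column space of $\widehat B$, using $n_1=\lceil C\sigma^2k/\epsilon\rceil+2k+2$ new target samples.

---

The allocation step uses a sparse sketch of its input $w=W\nu$, where $\|\nu\|_1\le1$. One draw equals $\mathrm{sign}(\nu_m)e_m$ with probability $|\nu_m|$, and equals zero with the remaining probability. An *$s$-sketch* $\xi\in\mathbb Z^M$ is the sum of $s$ independent draws. Write $\bar w=W\xi/s$, with $\bar w=0$ if $s=0$.

Half of the budget goes to a target-blind design, which covers the residual $w-\bar w$. The other half covers the sketch.

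---

**Algorithm 2**: Hidden allocation, with input $(W,w,\lambda)$

Compute from $W$ alone a design $q$ with $\max_mV(q,w_m)\le2k$. Write $\|v\|_q^2=V(q,v)$.

**If $\lambda<8k$:**

1. Let $s=\lfloor\lambda/(2\ell)\rfloor$. If $s=0$, return $q$.
2. Draw an $s$-sketch $\xi$. With probability $1/s$, replace it by $0$.
3. Draw $t$ uniformly from $\{t\in\mathbb Z_+^M:t\ge|\xi|,\ \|t\|_1=k+s\}$.
4. Return $p=q/2+t/(2(k+s))$.

**If $\lambda\ge8k$:**

1. Let $s=\lfloor k/\ell\rfloor$ and $R=\max\{1,e^{16-2\lambda/k}L\}$. Draw $s$-sketches until $\|w-\bar w\|_q^2\le9L$.
2. Round $\sqrt{k/R}\,A(q)^{-1/2}(w-\bar w)$ to a nearest $z\in\mathbb Z^k$.
3. With probability $1/k$, replace $(\xi,z)$ by a uniform element of
$$\mathcal S=\{(\xi,z)\in\mathbb Z^M\times\mathbb Z^k:\|\xi\|_1\le s,\ \|z\|_1\le4k\sqrt{L/R}\}.$$
4. Using only the resulting pair, project $\bar w+\sqrt{R/k}\,A(q)^{1/2}z$ onto $K(W)$ in the norm $\|\cdot\|_q$. Write the projection as $W\nu^\circ$ with $\|\nu^\circ\|_1\le1$. Return $p=(q+|\nu^\circ|)/2$.

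---

In the first branch, $t-|\xi|$ counts the decoys. The replacement steps are forms of randomized response (Warner, 1965).

## 5 THEORETICAL RESULTS AND GUARANTEES

### 5.1 GUARANTEES FOR COLLUDING AND NON-COLLUDING SOURCES

Assumptions 2.1 and 2.2 are in force throughout.

**Theorem 5.1.** *For every $W$, $\lambda\ge0$ and $\epsilon>0$, Algorithm 1 is $\lambda$-hiding and $\epsilon$-accurate, with*

$$N\le C\,\Psi\,\frac{\sigma^2d}{\epsilon}+3Mn_0,\qquad n_{M+1}\le C\,\frac{\sigma^2k}{\epsilon}+2n_0 .$$

The proof is in Appendix B.2. Our lower bounds allow the protocol to know $W$ and to read all requested samples. They assume, with $c_0=10^{-7}$, that

$$d\ge100k,\qquad \epsilon\le c_0\,\sigma_k(W)^2/M,\qquad n_{M+1}\le c_0\,\sigma^2d/\epsilon .\tag{4}$$

The last condition excludes learning the target from its own samples alone. Algorithm 1 satisfies (4) when $d\ge Ck$ and $\epsilon$ is small enough.

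**Theorem 5.2.** *For every $W$, any $\lambda$-hiding protocol that is $\epsilon$-accurate on $W$ and satisfies (4) has*

$$N\ge c\Big(1+\frac{k}{1+\lambda}\Big)\frac{\sigma^2d}{\epsilon}.$$

**Theorem 5.3.** *For all $M\ge k\ge1$ and $\lambda\ge0$, there is a matrix $W$ with unit columns and condition number at most $C$ such that any $\lambda$-hiding protocol that is $\epsilon$-accurate on $W$ and satisfies (4) has*

$$N\ge c\,\Psi\,\frac{\sigma^2d}{\epsilon}.$$

Both theorems are proved in Appendix C.

**Proof sketch.** Under a Gaussian prior on $B$, an accurate protocol must usually realize a design $p$ for which $V(p,w)$ is at most a constant times its price. That design is a function of the joint view. Hiding therefore implies that one fixed design works for a fraction of order $e^{-\lambda}$ of the targets. We construct distributions on targets for which no design does so.

**Theorem 5.4.** *Let $\Psi_1=1+\min\{k,Me^{-\lambda}\}$.*

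*(a) With a different allocation in step 3 and $\Psi_1$ in place of $\Psi$, Algorithm 1 is individually $\lambda$-hiding and has the accuracy and sample bounds of Theorem 5.1.*

*(b) For every $W$, any individually $\lambda$-hiding, $\epsilon$-accurate protocol satisfying (4) has price at least $c(1+ke^{-\lambda})$.*

*(c) If $k\le M\le k^a$ for an integer $a\ge1$, there is a $W$ on which any such protocol has price at least $ca^{-2}\Psi_1$.*

The proof is in Appendix D.

### 5.2 DISCUSSION AND COMPLEXITIES

**Discussion on Theorems 5.1–5.4.** Against colluding sources, the worst-case price has three regimes.

| Leakage | Price, up to constants |
|---|---|
| $0\le\lambda\le L$ | $k$ |
| $L\le\lambda\le k$ | $kL/\lambda$ |
| $\lambda\ge k$ | $1+Le^{-2\lambda/k}$ |

The price becomes constant at $\lambda=\frac k2\log L\pm O(k)$. For $M=k^2$, this is about $\frac k2\log\log k$. By Theorem 5.2, the leading term of Algorithm 1 is within a factor $O(L)$ of optimal on every $W$. In particular, it is optimal on every $W$ when $M=O(k)$.

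Collusion matters already for $W=I_k$. At $\lambda=\log k$, the price is $\Theta(1)$ against separate sources and $\Theta(k/\log k)$ against colluding ones.

Under the incoherence assumption of A-LRRL, with parameter $\mu$ and condition number $\kappa$, the uniform design has $V\le\mu^2\kappa^2k$ on $K(W)$. For bounded $\mu$ and $\kappa$, the range from $1$ to $k$ is thus the entire benefit of active sampling. Our leading term at $\lambda=0$ is already no larger than the non-private guarantee of Wang et al. (2023).

The lower bounds also hold under weaker notions of leakage (Remark C.3).

**Time and Communication Complexity.** Each source uploads $2d+k$ real numbers in three rounds. Algorithm 2 needs an approximate optimal design, linear and convex quadratic programs, and uniform integer vectors with prescribed or bounded $\ell_1$ norm. The last can be sampled by dynamic programming. The expected running time is therefore polynomial, in exact arithmetic.

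If $b\asymp\sigma$ and $b^2/\gamma^2=O(k)$, then $n_0=O(k^3+k^2d/M+k\log M)$. This can be far below $d$, and no step requires $n_m\ge d$. We impose no cap on an individual request, however, and requests grow as $\epsilon\to0$.

## 6 CONCLUSION AND FUTURE WORK

We determined, up to constants, the worst-case trade-off between the sample cost of active representation learning and what its requests reveal about the target. The constants are not optimized, and we report no simulations. It remains open to close the factor $L$ for each individual $W$, to treat coalitions of intermediate size, and to settle individual hiding when $M$ is superpolynomial in $k$.

## REFERENCES

- Anonymous (n.d.). Provably efficient federated active multi-task representation learning. Manuscript.
- Balan, Casazza, Edidin (2006). On signal reconstruction without phase. *Appl. Comput. Harmon. Anal.*
- Carl (1985). Inequalities of Bernstein–Jackson-type and the degree of compactness of operators in Banach spaces. *Ann. Inst. Fourier*.
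- Carl, Pajor (1988). Gelfand numbers of operators with values in a Hilbert space. *Invent. Math.*
- Chen, Du, Jamieson (2022). Active multi-task representation learning. arXiv:2202.00911.
- Chen, Huang, Du, Jamieson, Shi (2023). Active representation learning for general task space with applications in robotics. arXiv:2306.08942.
- Chor, Goldreich, Kushilevitz, Sudan (1995). Private information retrieval. *FOCS*.
- DeVore (2007). Deterministic constructions of compressed sensing matrices. *J. Complexity*.
- Du, Hu, Kakade, Lee, Lei (2021). Few-shot learning via learning the representation, provably. *ICLR*.
- Duchi, Rogers (2019). Lower bounds for locally private estimation via communication complexity. *COLT*.
- Elfving (1952). Optimum allocation in linear regression theory. *Ann. Math. Statist.*
- Gluskin (1981). The diameter of the Minkowski compactum is roughly equal to $n$. *Funct. Anal. Appl.*
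- Kasiviswanathan, Lee, Nissim, Raskhodnikova, Smith (2011). What can we learn privately? *SIAM J. Comput.*
- Khachiyan (1996). Rounding of polytopes in the real number model of computation. *Math. Oper. Res.*
- Kiefer, Wolfowitz (1960). The equivalence of two extremum problems. *Canad. J. Math.*
- Pisier (1981). Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*.
- Talagrand (1995). Concentration of measure and isoperimetric inequalities in product spaces. *Publ. Math. IHÉS*.
- Toledo, Danezis, Goldberg (2016). Lower-cost ε-private information retrieval. *PoPETs*.
- Tripuraneni, Jin, Jordan (2021). Provable meta-learning of linear representations. *ICML*.
- Tsitsiklis, Xu, Xu (2018). Private sequential learning. arXiv:1805.02136.
- Vershynin (2012). Introduction to the non-asymptotic analysis of random matrices. In *Compressed Sensing*, Cambridge University Press.
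- Wang, Chen, Jamieson, Du (2023). Improved active multi-task representation learning via Lasso. arXiv:2306.02556.
- Wang, Mclaughlin, Su (2026). On the power of source screening for learning shared feature extractors. arXiv:2602.16125.
- Warner (1965). Randomized response. *J. Amer. Statist. Assoc.*
- Xu (2019). Query complexity of Bayesian private learning. arXiv:1911.06903.
- Xu, Xu, Yang (2019). Optimal query complexity for private sequential learning against eavesdropping. arXiv:1909.09836.
- Xu, Xu, Yang (2021). Learner-private convex optimization. arXiv:2102.11976.

# APPENDIX

## A PRELIMINARIES

By (2), $V$ is nonincreasing in $p$ and convex in $w$. It is unchanged when one invertible map is applied to all heads. It also satisfies

$$V(tp,w)=V(p,w)/t,\qquad V(p+p',w+w')\le V(p,w)+V(p',w').\tag{5}$$

Whenever $V(p,w)$ is finite,

$$(u^\top w)^2\le V(p,w)\;u^\top A(p)u.\tag{6}$$

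The second formula in (2) gives $V(|\nu|,W\nu)\le\|\nu\|_1$. With the Cauchy–Schwarz inequality, it also gives $V(p,w)\ge1$ for every design $p$ and every boundary point $w$ of $K(W)$.

**Proposition A.1** (Kiefer & Wolfowitz, 1960; Khachiyan, 1996). *There is a probability vector $q$ with $V(q,w_m)\le k$ for all $m$. One with $V(q,w_m)\le2k$ can be computed in polynomial time.*

By convexity, these bounds extend to all of $K(W)$.

**Proposition A.2** (Talagrand, 1995). *If $f:\mathbb R^n\to\mathbb R$ is convex and $1$-Lipschitz and $x$ is uniform on $\{\pm1\}^n$, then $\mathbb P(|f(x)-\mathrm{Med}\,f|\ge t)\le4e^{-t^2/16}$.*

**Proposition A.3** (Vershynin, 2012).

*(a) For $n\ge m$, the singular values of an $n\times m$ standard Gaussian matrix lie in $\sqrt n\pm(\sqrt m+t)$ with probability at least $1-2e^{-t^2/2}$.*

*(b) An $n\times m$ matrix of independent signs has norm at most $C(\sqrt n+\sqrt m)$ with probability at least $1/2$.*

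*(c) The unit sphere of $\mathbb R^g$ has a $1/2$-net of size at most $5^g$. The convex hull of such a net contains the ball of radius $1/2$.*

## B THEORETICAL ANALYSIS OF ALGORITHM 1

### B.1 SUPPORTING RESULTS AND PROOFS

**Lemma B.1.** *Fix $W$. For any two inputs in $K(W)$, the output probabilities of Algorithm 2 are within a factor $e^\lambda$. For every input $w\in K(W)$, the output is a design with $\mathbb E\,V(p,w)\le C\Psi$.*

*Proof.* For $s\ge1$, the vector $\bar w$ averages $s$ independent vectors with mean $w$ and squared $q$-norm at most $2k$. Hence

$$\mathbb E\|w-\bar w\|_q^2\le2k/s.\tag{7}$$

Every output satisfies $p\ge q/2$, so $V(p,w)\le4k$ always.

*The case $\lambda<8k$.* Here $\Psi\ge c\min\{k,kL/\lambda\}$. If $s=0$, the output does not depend on $w$. Also $\lambda<8L$, so $V(q,w)\le2k\le C\Psi$. We may therefore assume $s\ge1$.

Let $T_j=\binom{M-1+k+j}{k+j}$ be the number of vectors in $\mathbb Z_+^M$ with sum $k+j$. Step 3 chooses among at least $T_0$ vectors. When $\xi=0$, it chooses among all $T_s$. Thus, for every input, each $t$ has probability between $1/(sT_s)$ and $1/T_0$. The ratio of these bounds is

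$$s\prod_{j=1}^s\frac{M-1+k+j}{k+j}\le s\Big(1+\frac Mk\Big)^s\le e^{2s\ell}\le e^\lambda .$$

If $\xi$ is not replaced, then $t\ge|\xi|$, and (2) and (5) give

$$V(p,w)\le2\|w-\bar w\|_q^2+2(k+s)\sum_m\frac{\xi_m^2}{s^2t_m}\le2\|w-\bar w\|_q^2+\frac{2(k+s)}s .$$

Replacement contributes at most $4k/s$ to the mean. By (7), $\mathbb E\,V\le2+10k/s$. Since $s\ge1$, we have $\ell\le4L$ and $s\ge\lambda/(4\ell)$. It follows that $\mathbb E\,V\le C\Psi$.

*The case $\lambda\ge8k$.* Here $1\le R\le L$. If $s=0$, then $L=k$ and step 1 accepts at once. Otherwise $L=\ell$ and the bound in (7) is at most $4L$, so each trial is accepted with probability at least $1/2$.

After rounding, $\|z\|_1\le3k\sqrt{L/R}+k/2$. Thus $(\xi,z)\in\mathcal S$.

The $\ell_1$ ball of integer radius $j$ in $\mathbb Z^n$ has at most $2^{\min(n,j)}\binom{n+j}{j}$ points. So there are at most $(10e\sqrt{L/R})^k$ choices of $z$. For $s\ge1$, there are at most $(4eM/s)^s$ choices of $\xi$. Since $x\log(4eM/x)$ increases on $(0,4M)$,

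$$s\log\frac{4eM}s\le\frac k\ell\big(\ell+\log(4\ell)\big)\le3k .$$

After step 3, each pair has probability between $1/(k|\mathcal S|)$ and $1$. Moreover,

$$k|\mathcal S|\le\big(e^8\sqrt{L/R}\big)^k\le e^\lambda .$$

The output depends on $w$ only through this pair, which proves the privacy claim.

Without replacement, the point projected in step 4 is within squared $q$-distance $R/4$ of $w$. Projection onto $K(W)$ does not increase this distance. By (5), $V(p,w)\le2+R/2$. Hence $\mathbb E\,V\le6+R/2\le C\Psi$. ∎

**Lemma B.2.** *With probability at least $0.98$, steps 1 and 2 of Algorithm 1 give*

$$\|\widetilde B\widehat w_m-\theta_m\|\le\zeta\quad\text{for all }m\in[M+1].\tag{8}$$

*Proof.* Put $\bar\sigma^2=\sigma^2+b^2$. Write the matrix in step 1 as $\Theta+E$, and let $P$ project onto the column space of $B$. A second-moment calculation gives $\mathbb E\|PE\|_F^2\le2Mk\bar\sigma^2/n_0$.

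Given the labels, the columns of $(I-P)E$ are independent centered Gaussian vectors with covariances $\|Y_m\|^2(I-P)/n_0^2$. Since $n_0\ge C(1+\log M)$, all $\|Y_m\|^2$ are at most $2n_0\bar\sigma^2$ with probability at least $0.999$. By Proposition A.3(a) and Markov's inequality, with probability at least $0.99$,

$$\|E\|^2\le C\bar\sigma^2(d+Mk)/n_0 .$$

Since $\sigma_{k+1}(\Theta+E)\le\|E\|$, we have $\|(I-\widetilde B\widetilde B^\top)\Theta\|\le2\|E\|$. For every $m\le M+1$, we also have $\theta_m=\Theta\Theta^\dagger\theta_m$ and $\|\Theta^\dagger\theta_m\|\le b/(\gamma\sqrt M)$. By (3), $\|(I-\widetilde B\widetilde B^\top)\theta_m\|\le\zeta/2$.

Now condition on $\widetilde B$. For a unit vector $u$, the variable $y\,u^\top\widetilde B^\top x$ has sub-exponential norm at most $C\bar\sigma$. Bernstein's inequality on a $1/2$-net gives

$$\mathbb P\big(\|\widehat w_m-\widetilde B^\top\theta_m\|>\zeta/2\big)\le2\cdot5^k\exp(-cn_0\zeta^2/\bar\sigma^2).$$

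A union bound over $m$ completes the proof. ∎

**Lemma B.3.** *Condition on steps 1–3 of Algorithm 1, with $p$ any design, and suppose that (8) holds. Let $\widehat V$ be the function (2) for $\widehat W$. Then*

$$\mathbb E\,\mathrm{ER}\le\frac{10\sigma^2d}{N_1}\big(2\widehat V(p,h)+1\big)+\frac{2\sigma^2k}{n_1}.$$

*Proof.* Put $W'=\widetilde B^\top\Theta$, $w'=\widetilde B^\top\theta_{M+1}$ and $\Delta=W'-\widehat W$. By (8), the columns of $\Delta$ have norm at most $\zeta$, and

$$\sigma_k(\widehat W)\ge(\gamma-\zeta)\sqrt M\ge9\zeta\sqrt M .$$

Thus $W'$ has rank $k$, and $\widehat A:=\sum_m\pi_m\widehat w_m\widehat w_m^\top\succeq40\zeta^2I$.

Write $\theta_{M+1}=\Theta\nu$ with $\|\nu\|_1\le1$. Then $\|\widehat w_{M+1}-\widehat W\nu\|\le2\zeta$. Projection onto $K(\widehat W)$ preserves this bound, so $\|h-w'\|\le3\zeta$. By (5),

$$w'^\top\widehat A^{-1}w'\le2\widehat V(p,h)+1.\tag{9}$$

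Let $\Pi=\mathrm{diag}(\pi)$ and $\Gamma=\Pi\widehat W^\top\widehat A^{-1}$. Then $W'\Gamma=I+\Delta\Gamma$, and

$$\|\widehat A^{-1/2}\Delta\Gamma\widehat A^{1/2}\|\le\|\widehat A^{-1/2}\Delta\Pi^{1/2}\|\;\|\Pi^{1/2}\widehat W^\top\widehat A^{-1/2}\|\le\tfrac16\cdot1 .$$

Hence $W'\Gamma v=w'$ has a solution with $\|\widehat A^{-1/2}v\|\le\frac65\|\widehat A^{-1/2}w'\|$. Because $W'$ has rank $k$, the map $\widetilde B^\top$ is injective on the column space of $\Theta$. Therefore $\Theta\Gamma v=\theta_{M+1}$, which gives

$$\widehat Bv-\theta_{M+1}=\sum_m\pi_m(\widehat w_m^\top\widehat A^{-1}v)(\widehat\theta_m-\theta_m).$$

The errors $\widehat\theta_m-\theta_m$ are independent and centered, with

$$\mathbb E\|\widehat\theta_m-\theta_m\|^2=\frac{d\sigma^2+(d+1)\|\widetilde B\widehat w_m-\theta_m\|^2}{n_m}\le\frac{3d\sigma^2}{N_1\pi_m}.$$

Let $\delta$ be the distance from $\theta_{M+1}$ to the column space of $\widehat B$. We obtain

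$$\mathbb E\delta^2\le\frac{3d\sigma^2}{N_1}\,v^\top\widehat A^{-1}v\le\frac{5d\sigma^2}{N_1}\,w'^\top\widehat A^{-1}w' .$$

Given $\widehat B$, step 6 is Gaussian least squares in dimension at most $k$ with noise variance $\sigma^2+\delta^2$. Its expected excess risk is at most

$$\delta^2+(\sigma^2+\delta^2)\frac{k}{n_1-k-1}\le2\delta^2+\frac{2\sigma^2k}{n_1}.$$

Now apply (9). ∎

### B.2 PROOF OF THEOREM 5.1

The source data in steps 1 and 2 do not depend on the target, and they determine $\widehat W$. Given these data, the target affects the rest of the joint view only through $p$. The ratio bound of Lemma B.1 holds for every pair of inputs, and hence for mixtures of inputs. So the protocol is $\lambda$-hiding.

By Lemmas B.1 and B.2 and Markov's inequality, with probability at least $0.97$ we have both (8) and $\widehat V(p,h)\le C\Psi$. For large enough constants in $N_1$ and $n_1$, Lemma B.3 then bounds the conditional mean of $\mathrm{ER}$ by $\epsilon/20$. The total failure probability is at most $0.08$. Summing the sample sizes of all steps gives the stated bounds. ∎

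## C LOWER BOUNDS FOR COLLUDING SOURCES

### C.1 SUPPORTING RESULTS AND PROOFS

Fix an $\epsilon$-accurate protocol satisfying (4), and let $\rho=\epsilon N/(\sigma^2d)$ be its price. Define

$$r_m=\sigma_k(W)^{-2}+(\sigma d)^{-2}\sum_{x\text{ requested from source }m}\|x\|^2 .$$

Note that $r_m$ is a function of the view of source $m$.

Let $\mathbb P^0_w$ be the law of the experiment with target head $w$ when $B$ has independent $\mathcal N(0,1/d)$ entries. By Proposition A.3(a), $B\in\mathcal B$ with probability at least $0.99$. Let $\mathbb P_w$ be $\mathbb P_w^0$ conditioned on this event.

**Lemma C.1.** *With $C_1=2\cdot10^4$, every $w\in K(W)$ satisfies*

$$\mathbb P_w\big(V(r,w)\le C_1\epsilon\big)\ge0.85,\qquad \mathbb E_w\|r\|_1\le(\rho+c_0)/\epsilon .$$

*Proof.* Each requested covariate has conditional expected squared norm $d$. Together with (4), this proves the second claim. For the first, assume $w\ne0$ and work initially under $\mathbb P^0_w$.

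The protocol's choices contribute no factor depending on $B$ to the likelihood. Given all samples and its randomness, $\mathrm{vec}(B)$ is therefore Gaussian with precision

$$\Lambda=dI+\sigma^{-2}\sum_i(w_{m_i}w_{m_i}^\top)\otimes(x_ix_i^\top).$$

The sum runs over source and target samples, and $m_i$ is the task of sample $i$. Let $\Sigma$ be the posterior covariance of $Bw$.

Apply $f^\top\Lambda^{-1}f\ge2g^\top f-g^\top\Lambda g$ with $f=w\otimes e_j$ and $g=(u/d)\otimes e_j$. Summing over $j\in[d]$ gives

$$\mathrm{tr}\,\Sigma\ge2u^\top w-\|u\|^2-(\sigma d)^{-2}\sum_i(u^\top w_{m_i})^2\|x_i\|^2 .$$

Let $\tau$ be $(\sigma d)^{-2}$ times the sum of $\|x\|^2$ over the target samples. Since $I\preceq WW^\top/\sigma_k(W)^2$, maximizing over $u$ yields

$$\mathrm{tr}\,\Sigma\ge w^\top\big(A(r)+\tau ww^\top\big)^{-1}w=\big(V(r,w)^{-1}+\tau\big)^{-1}.\tag{10}$$

A Gaussian vector $G$ with covariance $\Sigma$ and any mean satisfies

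$$\mathbb P(\|G\|^2\le\epsilon)\le e^{1/2}\,\mathbb Ee^{-\|G\|^2/(2\epsilon)}\le e^{1/2}\det(I+\Sigma/\epsilon)^{-1/2}\le\sqrt{e\epsilon/\mathrm{tr}\,\Sigma}.$$

So the event $\{\mathrm{ER}\le\epsilon,\ \mathrm{tr}\,\Sigma>10^4\epsilon\}$ has probability at most $0.017$ under $\mathbb P^0_w$, and at most $0.02$ under $\mathbb P_w$. Accuracy now implies $\mathbb P_w(\mathrm{tr}\,\Sigma\le10^4\epsilon)\ge0.88$.

By Markov's inequality and (4), $\tau\le100c_0/\epsilon$ with probability at least $0.99$. On both events, (10) gives $V(r,w)\le C_1\epsilon$. ∎

Call $W$ *$(R,\lambda)$-hard* if some distribution $Q$ on $K(W)$ satisfies

$$Q\{w:V(p,w)\le R\}\le e^{-\lambda-1}\quad\text{for every design }p .$$

**Lemma C.2.** *We always have $\rho\ge c$. If the protocol is $\lambda$-hiding and $W$ is $(R,\lambda)$-hard, then $\rho\ge c(1+R)$.*

*Proof.* Let $p=r/\|r\|_1$. By Lemma C.1 and Markov's inequality, for every $w$,

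$$\mathbb P_w\big(V(p,w)\le10C_1(\rho+c_0)\big)\ge0.75.\tag{11}$$

Taking $w$ on the boundary of $K(W)$ gives $10C_1(\rho+c_0)\ge1$. Since $10C_1c_0=0.02$, this proves $\rho\ge c$.

Now fix $w_0\in K(W)$. The design $p$ is a function of the joint view, so hiding gives

$$\int\mathbb P_w(V(p,w)\le R)\,dQ(w)\le e^\lambda\,\mathbb E_{w_0}Q\{w:V(p,w)\le R\}\le e^{-1}.\tag{12}$$

Comparison with (11) shows that $R<10C_1(\rho+c_0)$. ∎

**Remark C.3.** Allowing an additive $\delta\le1/3$ in Definition 2.3 changes the bound in (12) to $e^{-1}+\delta<0.75$. Theorems 5.2 and 5.3 are unaffected.

Suppose instead that, for each $B$ and each prior on $w$, the mutual information between $w$ and the joint view is at most $\lambda$. If $W$ is $(R,2\lambda+1)$-hard, Fano's inequality bounds the left side of (12) by $(\lambda+\log2)/(2\lambda+2)<1/2$. Both theorems then hold with $2\lambda+1$ in place of $\lambda$.

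**Lemma C.4.** *For every $W$ and every integer $1\le s\le k/4$, there is a distribution $Q$ on $K(W)$ such that every design $p$ satisfies*

$$Q\{w:V(p,w)\le k/(800s)\}\le e^{-s/10}.$$

*Proof.* Take $q$ from Proposition A.1 with bound $k$. Change basis so that $A(q)=I/k$. Then $\|w_m\|\le1$ for all $m$.

Draw $v_1,\dots,v_s$ independently from the columns of $W$ with probabilities $q$. Draw $a_1,\dots,a_s$ independently and uniformly from $[-1,1]$. Put $S=\sum_ja_jv_j$, and let $Q$ be the law of $S/s$.

Fix $p$. Let $F$ be spanned by the eigenvectors of $A(p)$ with eigenvalue above $4/k$. Since $\mathrm{tr}\,A(p)\le1$,

$$\dim F\le k/4,\qquad V(p,w)\ge(k/4)\,\mathrm{dist}(w,F)^2.$$

It suffices to bound the probability that $\mathrm{dist}(S,F)^2\le s/200$.

Let $F_j=F+\mathrm{span}(v_1,\dots,v_j)$ and $\delta_j=\mathrm{dist}(v_j,F_{j-1})\le1$. Given the earlier vectors, $\delta_j^2$ has mean $1-\dim F_{j-1}/k\ge1/2$. Hence $\delta_j\ge1/2$ with conditional probability at least $1/3$. Let $J$ be the set of indices where this occurs.

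For $j\in J$, let $u_j$ be the normalized component of $v_j$ orthogonal to $F_{j-1}$. These vectors are orthonormal and orthogonal to $F$, and

$$u_j^\top S=a_j\delta_j+\sum_{i>j}a_i\,u_j^\top v_i .$$

For any real $\beta$ and any $j\in J$, a Gaussian integral gives

$$\mathbb E_{a_j}e^{-4\pi(a_j\delta_j+\beta)^2}\le\frac1{4\delta_j}\le\frac12 .$$

We have $\mathrm{dist}(S,F)^2\ge\sum_{j\in J}(u_j^\top S)^2$. Integrating out the $a_j$ in increasing order of $j$ therefore yields

$$\mathbb E\,e^{-4\pi\,\mathrm{dist}(S,F)^2}\le\mathbb E\,2^{-|J|}\le(5/6)^s .$$

By Markov's inequality, the required probability is at most $e^{\pi s/50}(5/6)^s\le e^{-s/10}$. ∎

**Lemma C.5.** *Let $g\ge C$ and $1\le D\le e^{0.003g}$ be integers. There is a matrix $U\in\mathbb R^{g\times gD}$ with unit columns and $\|U\|^2\le CD$ that has the following property. If $A\succeq0$ and $t\cdot\mathrm{tr}\,A\le g/16$, then fewer than $g$ columns $v$ satisfy both $v\in\mathrm{range}(A)$ and $v^\top A^\dagger v\le t$.*

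*Proof.* Give $U$ independent uniform entries $\pm g^{-1/2}$. Let $Z$ consist of $g$ fixed columns, with singular values $\sigma_i$. Then $\sum\sigma_i^2=g$ and $\mathbb E\sum\sigma_i^4=2g-1$. Hölder's inequality gives

$$\|Z\|_*\ge g^{3/2}\Big(\sum\sigma_i^4\Big)^{-1/2}.$$

By Markov's inequality, the median of $\|Z\|_*$ is therefore at least $g/2$.

The nuclear norm of $Z$ is a convex $1$-Lipschitz function of the signs. Proposition A.2 gives $\mathbb P(\|Z\|_*\le g/4)\le4e^{-g^2/256}$. There are at most $(eD)^g\le e^{g+0.003g^2}$ choices of $Z$. For large $g$, a union bound and Proposition A.3(b) provide a matrix $U$ with $\|U\|^2\le CD$ and $\|Z\|_*>g/4$ for all of these choices.

If $g$ columns satisfied the stated conditions, their matrix would have

$$\|Z\|_*\le\|A^{1/2}\|_F\,\|(A^\dagger)^{1/2}Z\|_F\le\sqrt{\mathrm{tr}\,A\cdot gt}\le g/4,$$

a contradiction. ∎

### C.2 PROOF OF THEOREM 5.2

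Let $s=\lceil10(\lambda+1)\rceil$. If $s\le k/4$, Lemma C.4 shows that $W$ is $(k/(800s),\lambda)$-hard, and Lemma C.2 applies. Otherwise $k/(1+\lambda)\le44$, and the bound $\rho\ge c$ suffices. ∎

### C.3 PROOF OF THEOREM 5.3

Suppose first that $L$ is below a sufficiently large absolute constant. Then $\Psi\le C(1+k/(1+\lambda))$. Apply Theorem 5.2 to the matrix whose columns cycle through $e_1,\dots,e_k$.

Now let $L$ be large, and recall that $k\ge L$ and $M/k\ge e^{L-1}$. In each case below, we choose disjoint blocks of coordinates and at most $M/2$ special unit columns, each supported in one block. The special columns of each block form a matrix of squared norm at most $CM/k$. The remaining columns cycle through $e_1,\dots,e_k$.

Consequently $W$ has condition number at most $C$. For every design $p$, the matrix $A(p)$ is block diagonal with trace at most $1$.

*Case 1: $\lambda+1\le k/4000$.* Set

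$$s=\lceil4000(\lambda+1)/L\rceil,\qquad g=\lfloor k/s\rfloor,\qquad D=\lfloor e^{L/1000}\rfloor .$$

Then $s\le2k/L$, so $g\ge L/3$ and $D\le e^{0.003g}$. Take $s$ blocks of size $g$, and place the columns of the matrix $U$ from Lemma C.5 in each. This uses $sgD\le kD\le M/2$ columns.

Let $Q$ be the law of $w=s^{-1}\sum_jv_j$, where $v_j$ is an independent uniform special column of block $j$. Put $R=g/256$.

Fix a design with diagonal blocks $A_j$. Let $V_j=v_j^\top A_j^\dagger v_j$, taken to be infinite if $v_j$ is outside the range of $A_j$. Then $V(p,w)=s^{-2}\sum_jV_j$.

At most $s/4$ blocks have $\mathrm{tr}\,A_j>4/s$. If $V(p,w)\le R$, at most $s/4$ blocks have $V_j>4Rs$. In that event, at least $s/2$ blocks satisfy

$$\mathrm{tr}\,A_j\le4/s\quad\text{and}\quad V_j\le4Rs .$$

The product of these thresholds is $g/16$. By Lemma C.5, each block satisfies both with probability at most $1/D$, independently of the others. Thus

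$$Q\{V(p,w)\le R\}\le2^sD^{-s/2}\le e^{-sL/4000}\le e^{-\lambda-1}.$$

Finally, $R\ge c\min\{k,kL/(\lambda+1)\}\ge c\Psi$. Lemma C.2 completes this case.

*Case 2: $\lambda+1>k/4000$.* Since $k$ is large, $\lambda\ge k/8000$. Hence $\Psi\le1+CLe^{-2\lambda/k}$.

Set $g=\lfloor L/2\rfloor$. Partition the coordinates into $s=\lceil k/g\rceil\le2k/g$ blocks of size at most $g$. In each block, take a $1/2$-net of the unit sphere with at most $5^g\le M/k$ points. This uses at most $2M/g\le M/2$ columns.

By Proposition A.3(c), $K(W)$ contains every vector whose block norms sum to at most $1/2$. It therefore contains the Euclidean ball of radius $1/(2\sqrt s)$. Let $Q$ be uniform on this ball.

The set $\{w:V(p,w)\le R\}$ is an ellipsoid whose volume is $R^{k/2}\det A(p)^{1/2}$ times that of the unit ball. The arithmetic–geometric mean inequality gives $\det A(p)\le k^{-k}$. Hence

$$Q\{V(p,w)\le R\}\le(4sR/k)^{k/2}\le(8R/g)^{k/2}.$$

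So $W$ is $(R,\lambda)$-hard for $R=(g/8)e^{-2(\lambda+1)/k}\ge cLe^{-2\lambda/k}$. Lemma C.2 gives $\rho\ge c\Psi$. ∎

## D NON-COLLUDING SOURCES: PROOF OF THEOREM 5.4

**(a)** We describe the allocation for an input $w=W\nu$ with $\|\nu\|_1\le1$. Let

$$J=\lfloor\log_2\min\{M,e^\lambda/100\}\rfloor,\qquad\eta=2^{-J}.$$

If $J<3$ or $\eta M\ge k$, return the design $q$ of Algorithm 2. In these cases $V(q,w)\le2k\le C\Psi_1$.

Otherwise $1\le\eta M\le C\Psi_1$. Call $1,2^{-1},\dots,2^{-J}$ the *levels*. Let $t_m$ be the smallest level that is at least $|\nu_m|$. Then $\|t\|_1\le2+\eta M\le3\eta M$.

Fix a decoy vector $t^\circ$ with $\lceil\eta M\rceil$ entries at each level above $\eta$ and all other entries equal to $\eta$. Since $(J+1)\lceil\eta M\rceil\le M$, this vector exists and takes every level at least $\eta M$ times. Also $\|t^\circ\|_1\le5\eta M$.

With probability $1/100$, replace $t$ by a uniform permutation of $t^\circ$. Return $p=t/(5\eta M)$.

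For every input, each $t_m$ takes each level with probability between $\eta/100$ and $1$. The ratio of these bounds is at most $e^\lambda$. The request to source $m$ depends only on $p_m$, so the protocol is individually $\lambda$-hiding.

With probability at least $0.99$ there is no replacement, and then $V(p,w)\le5\eta M$ by (2). The accuracy argument of Appendix B.2 applies unchanged.

**(b)** Use the notation of Appendix C.1. Fix $w_0\in K(W)$ and put $\bar r=\mathbb E_{w_0}r$. Individual hiding gives $\mathbb E_wr_m\le e^\lambda\bar r_m$ for all $m$ and $w$.

For fixed $u$, Markov's inequality gives $u^\top A(r)u\le2\,\mathbb E_w[u^\top A(r)u]$ with probability at least $1/2$. This event intersects the event of Lemma C.1. By (6),

$$(u^\top w)^2\le2C_1\epsilon\sum_m(\mathbb E_wr_m)(u^\top w_m)^2\qquad\text{for all }u\in\mathbb R^k,\ w\in K(W).\tag{13}$$

Let $\bar p=\bar r/\|\bar r\|_1$. Taking $u=A(\bar p)^{-1}w$ shows that $V(\bar p,w)\le2C_1e^\lambda(\rho+c_0)$ on $K(W)$. On the other hand, $\sum_m\bar p_mV(\bar p,w_m)=k$. Together with $\rho\ge c$ from Lemma C.2, this proves (b).

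**(c)** We first choose $M$ unit vectors spanning $\mathbb R^k$ whose pairwise squared inner products are at most $Ca^2/k$. If $k\le Ca^2$, any spanning unit vectors will do.

Otherwise we use the construction of DeVore (2007). Take a prime $P\in[\sqrt k/2,\sqrt k]$, so that $P>4a$. Consider the normalized indicator vectors of the graphs of polynomials of degree at most $4a$ over $\mathbb F_P$. They lie in $\mathbb R^{P^2}\subseteq\mathbb R^k$, and there are $P^{4a+1}\ge k^a$ of them. Their pairwise inner products are at most $4a/P$. Select $M$ of them and perturb them slightly so that they span $\mathbb R^k$.

By Lemma C.1, some $m$ has $\bar r_m\le(\rho+c_0)/(\epsilon M)$. Apply (13) with $u=w=w_m$. Bound the $m$-th term by hiding and the other terms by Lemma C.1. This gives

$$1\le2C_1(\rho+c_0)\Big(\frac{e^\lambda}M+\frac{Ca^2}k\Big).$$

Since also $\rho\ge c$, we conclude that $\rho\ge ca^{-2}\Psi_1$. ∎
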